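\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{algpseudocode}
\usepackage{algorithm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}{Claim}[section]

\theoremstyle{remark}
\newtheorem{case}{Case}
\newtheorem*{remark}{Remark}

\newcommand{\spn}[1]{\langle #1\rangle}
\newcommand{\ind}[1]{\mathbf{1}[#1]}

\title{Deterministic Single Sample Prophet Inequality\\ for Linear Matroids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the arrival order is fixed in advance, one sample from each distribution lets a gambler collect $1/2$ of the prophet's gain under any matroid constraint. The known mechanisms that do this are randomized. We show that for every linear matroid this optimal guarantee is achieved by a deterministic mechanism, provided that the order is fixed and no distribution has an atom at a positive value. The mechanism only compares values, but it is not efficient. If atoms are allowed, then a single fair coin flip suffices for the guarantee of $1/2$ on linear matroids, while without it no positive guarantee is possible even in rank $1$. For general matroids, again with a fixed order and no positive atoms, we give a deterministic polynomial-time mechanism with guarantee $1/4$.
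\end{abstract}

\section{Introduction}

We consider single-sample prophet inequalities (SSPI) for matroids, and we ask whether the gambler needs random bits. There are $n$ items, which form the ground set of a known matroid $M$. Item $i$ has an unknown distribution $X_i$ on the nonnegative reals, with finite mean. The gambler first receives samples $s_1\sim X_1,\ldots,s_n\sim X_n$. The items then arrive one by one. Item $i$ shows a realization $r_i\sim X_i$, and the gambler accepts or rejects it for good, keeping her accepted set independent in $M$. All $2n$ draws are independent. The prophet takes an independent set of largest realized value. A mechanism is \emph{$\alpha$-competitive}, or has \emph{guarantee} $1/\alpha$, if its expected gain is at least $1/\alpha$ times that of the prophet.

Throughout the paper the arrival order is \emph{fixed}: it is chosen before the draws, although the gambler need not know it. We number the items in this order.

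Pashkovich and Sayutina~\cite{ps} gave a deterministic $2$-competitive mechanism for uniform matroids of rank $2$, assuming distinct values, and Nuti and Westbrook~\cite{nuti} extended their result to all uniform matroids. The ratio $2$ is now known for every matroid~\cite{abdi1,abdi2}, but through mechanisms that flip coins throughout their run. We show that these coins can be removed for all \emph{linear} matroids, i.e.\ matroids representable over some field. This class includes graphic, cographic, laminar and transversal matroids and gammoids.

The idea is as follows. Once item $i$ has arrived, the gambler knows
\[
y_i:=\max(s_i,r_i)\qquad\text{and}\qquad z_i:=\min(s_i,r_i)\,,
\]
and each of these values was equally likely to be the sample. So she can list the equally likely ways in which the past could have gone, and work out what she would be holding in each of them. Instead of accepting a new item with the right probability, she accepts it in the right \emph{number} of these scenarios.

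To state the mechanism, let $M$ be represented by vectors $a_1,\ldots,a_n$ in a finite-dimensional space $V$. For a set $A$ of items, let $\spn{A}$ be the span of their vectors. For a vector $c$ of values, let $B(c)$ be the maximum-value basis found by the greedy algorithm, where equal values are ranked by a known order on the ground set.

A \emph{situation} $h$ at time $t$ consists of pairs $(y_i,z_i)$ for $i\le t$ and samples $s_j$ for $j>t$. The sample vectors that agree with $h$ form the set
\[
C(h):=\{y_1,z_1\}\times\cdots\times\{y_t,z_t\}\times\{s_{t+1}\}\times\cdots\times\{s_n\}\,.
\]
We define
\[
k(h):=|C(h)|\qquad\text{and}\qquad N_j(h):=|\{c\in C(h): j\in B(c)\}|\,.
\]
A \emph{scenario} of $h$ is a pair $(\kappa,c)\in\{0,1\}\times C(h)$, where $\kappa$ stands for the outcome of one coin flip.

For $t\ge1$, the \emph{parents} of $h$ are the situations at time $t-1$ obtained by replacing the pair $(y_t,z_t)$ with the sample $y_t$ or with the sample $z_t$. If $y_t=z_t$, there is only one parent. Every scenario of $h$ is a scenario of exactly one parent. We call $(\kappa,c)$ \emph{eligible} if $y_t>z_t$ and $c_t=z_t$, or if $y_t=z_t$ and $\kappa=1$. Exactly $k(h)$ of the $2k(h)$ scenarios are eligible.

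A \emph{table} for $h$ assigns a set $A_\omega$ of items to every scenario $\omega$. Let $m_1,\ldots,m_n$ be nonnegative integers, which we call \emph{reservations}. The table is \emph{safe for $m$} if all sets $A_\omega$ are independent and
\begin{equation}\label{eq:safe}
\sum_{\omega}\dim\big(U\cap\spn{A_\omega}\big)+\sum_{j:\,a_j\in U}m_j\;\le\;k(h)\dim U
\end{equation}
for every subspace $U$ of $V$.

\begin{algorithm}[ht]
\caption{Mechanism with one coin flip for linear matroids.}\label{alg:coin}
\begin{algorithmic}[1]
\State Observe the sample vector $s$ and flip a fair coin $\kappa\in\{0,1\}$.
\State When item $t$ arrives, let $h$ be the current situation. Accept $t$ if and only if $t\in A_{(\kappa,s)}$ in \textsc{Table}$(h)$.
\Statex
\Function{Table}{situation $h$ at time $t$}
\State If $t=0$, return the table in which both sets are empty.
\State Copy each set $A_\omega$ from \textsc{Table}$(h')$, where $h'$ is the parent containing $\omega$.
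\State Set $m_j\gets0$ for $j<t$ and $m_j\gets N_j(h)$ for $j\ge t$.
\While{$m_t>0$}
\State $m_t\gets m_t-1$.
\State\label{line:insert} Add $t$ to $A_\omega$ for the lexicographically first eligible $\omega$ such that $t\notin A_\omega$ and the resulting table is safe for $m$.
\EndWhile
\State Return the table.
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Deterministic mechanism for linear matroids.}\label{alg:det}
\begin{algorithmic}[1]
\State Reject items until the first item $i$ with $y_i>0$ arrives.
\State Set $\kappa\gets1$ if $r_i>s_i$, and $\kappa\gets0$ otherwise.
\State From item $i$ on, make the decisions that Algorithm~\ref{alg:coin} would make with coin $\kappa$ if both $s_i$ and $r_i$ were equal to $y_i$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $M$ be a linear matroid, let the arrival order be fixed, and suppose that no $X_i$ has an atom at a positive value. Then the deterministic mechanism in Algorithm~\ref{alg:det} is $2$-competitive.
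\end{theorem}

The ratio $2$ cannot be improved on this class of matroids, even by a randomized mechanism that knows the distributions. The assumption on atoms cannot be dropped, but it can be traded for exactly one random bit.

\begin{theorem}\label{thm:coin}
Let $M$ be a linear matroid and let the arrival order be fixed. For arbitrary distributions, Algorithm~\ref{alg:coin} is $2$-competitive, and it accepts each item $j$ with probability exactly $\frac12\Pr[j\in B(r)]$. In contrast, no deterministic mechanism has a positive guarantee for arbitrary distributions, even on the uniform matroid of rank $1$ with two items.
\end{theorem}

Without linearity we obtain a weaker constant, but efficiently.

\begin{theorem}\label{thm:general}
Let $M$ be any matroid, let the arrival order be fixed, and suppose that no $X_i$ has an atom at a positive value. Then there is a deterministic $4$-competitive mechanism that runs in polynomial time, given an independence oracle.
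\end{theorem}

All three mechanisms use the values only by comparing them with each other and with zero. Their guarantees hold ``pointwise'' in the sense of~\cite{caramanis}; see Section~\ref{sec:model}.

The results have limitations. The tables in Algorithm~\ref{alg:coin} have exponential size. Unlike the threshold rules of~\cite{ps,rww}, our mechanisms come with no guarantee against an adversary who picks the order after seeing the samples and realizations. We also leave open whether a deterministic mechanism can be $2$-competitive on every matroid.

\subsection{Previous works}

For known distributions, Kleinberg and Weinberg~\cite{kw} proved that the ratio $2$ is achievable on every matroid. Azar, Kleinberg and Weinberg~\cite{azar} initiated the study of SSPI.

Rubinstein, Wang and Weinberg~\cite{rww} obtained the ratio $2$ in rank $1$ by using the largest sample as a threshold. Their result extends directly to partition matroids with unit capacities. The $k$-th largest sample is a $2$-competitive threshold for the uniform matroid of rank $k$; this was proved for $k=2$ in~\cite{ps} and for all $k$ in~\cite{nuti}. These rules are deterministic when all values are distinct. Larger constants for several other families of matroids appear in~\cite{caramanis,revisited}. We are not aware of an earlier deterministic mechanism with a constant guarantee on all linear matroids.

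For a fixed order, randomized $2$-competitive mechanisms are known for all matroids~\cite{abdi1,abdi2} and for XOS valuations~\cite{cristi}. A randomized mechanism with guarantee $2^{-310}$ on all matroids, against an adversary who sees all values and coins, is given in~\cite{openai}.

We use three ideas from recent work. Bounding the expected dimension in which the accepted span meets each subspace, and uncrossing these bounds, comes from work on the secretary problem for linear matroids~\cite{abdi1,berczi}. Running an offline rule on reshuffled past values and on future samples appears in~\cite{abdi2,cristi}; the numbers $N_j(h)$ count the outcomes of this experiment. Finally, Section~\ref{sec:general} builds on the exchange step of~\cite{abdi1,abdi2}. What we add is an integral insertion lemma that works inside any prescribed half of the scenarios (Lemma~\ref{lm:insert}), and ways to obtain the remaining coins from the items themselves.

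\subsection{Model}\label{sec:model}

We work in the pointwise model of~\cite{caramanis,correa,rww}. An \emph{instance} consists of an arrival order and two numbers $y_i\ge z_i\ge0$ for every item $i$. Independently for each item, $(s_i,r_i)$ is $(y_i,z_i)$ or $(z_i,y_i)$, each with probability $1/2$. We call the instance \emph{tie-free} if $y_i>z_i$ whenever $y_i>0$. Values of different items may coincide.

Conditioning independent draws on the unordered pairs $\{s_i,r_i\}$ produces exactly such an instance. If no $X_i$ has a positive atom, then this instance is tie-free with probability $1$. Hence it is enough to analyze Algorithm~\ref{alg:coin} on every instance, and the two deterministic mechanisms on every tie-free instance.

\subsection{Bad Examples}\label{sec:bad}

Consider two items in a uniform matroid of rank $1$. The classical example shows that the ratio $2$ is best possible without positive atoms. Let $X_1$ be uniform on $[1,1+\delta]$. Let $X_2$ be uniform on $[1/\delta,1/\delta+1]$ with probability $\delta$, and $0$ otherwise. Every gambler gains at most $1+\delta$ in expectation, while the prophet gains at least $2-\delta$.

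Now let us allow atoms, and adapt the example of~\cite{ps}. Consider a deterministic mechanism that sees $s=(1,0)$ and then $r_1=1$. If it rejects the first item, then it gains nothing when $X_1\equiv1$ and $X_2\equiv0$.

If it accepts the first item, let $X_1\equiv 1$, and let $X_2$ be $1/\delta^2$ with probability $\delta$ and $0$ otherwise. The prophet gains at least $1/\delta$. The gambler profits from the second item only if both $s_2$ and $r_2$ are positive, so her expected gain is at most $1+\delta^2/\delta^2=2$. As $\delta$ is arbitrary, the mechanism has no positive guarantee.

Forbidding parallel items does not restore a constant guarantee. In the graphic matroid of $K_{d+1}$, let the $d$ edges at one vertex arrive first and have value $1$, and let all other edges have value $0$. A deterministic mechanism with ratio below $d$ must accept two of these $d$ edges. Now give the distribution $X_2$ of the previous paragraph to the edge that forms a triangle with those two. The prophet gains at least $1/\delta$, and the gambler at most $d+1$.

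\subsection{Expected Gain of Prophet}

Let us fix an instance and assume that the prophet takes $B(r)$. The situation at time $n$ consists of all the pairs $(y_i,z_i)$, so it is not random. We denote it by $h^*$.

\begin{lemma}\label{lm:prophet}
The prophet accepts item $j$ with probability
\[
p_j:=N_j(h^*)/k(h^*)\,.
\]
Hence the prophet's expected gain is at most $\sum_{j=1}^n p_jy_j$.
\end{lemma}

\begin{proof}
The vector $r$ is uniformly distributed on $C(h^*)$, and $r_j\le y_j$ for all $j$.
\end{proof}

\subsection{Expected Gain of Gambler}

The main task is to show that line~\ref{line:insert} of Algorithm~\ref{alg:coin} always finds a scenario. This is not obvious. Room for item $t$ is reserved mostly in the scenarios where its sample was high, but the item has to be accepted in the scenarios where its sample was low. The next lemma says that a reservation can be redeemed in any half of the scenarios.

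\begin{lemma}\label{lm:insert}
Let a table for $h$ be safe for $m$, let $t$ be an item with $m_t\ge1$, and let $E$ be any set of $k(h)$ scenarios. Let $m'$ be obtained from $m$ by decreasing $m_t$ by one. Then there is a scenario $\omega\in E$ with $t\notin A_\omega$ such that adding $t$ to $A_\omega$ gives a table that is safe for $m'$.
\end{lemma}

\begin{proof}
Write $k:=k(h)$ and $W_\omega:=\spn{A_\omega}$. We use the identity
\begin{equation}\label{eq:modular}
\dim(U+W)+\dim(U\cap W)=\dim U+\dim W
\end{equation}
for subspaces $U$, $W$ of $V$. Applying it to $U,W$ and to $U+\spn{t},W$ gives
\begin{equation}\label{eq:increment}
\dim\big((U+\spn{t})\cap W\big)-\dim(U\cap W)=\ind{a_t\in U+W}\qquad\text{if }a_t\notin U\,.
\end{equation}

Define the slack of a subspace $U$ by
\[
\sigma(U):=k\dim U-\sum_\omega\dim(U\cap W_\omega)-\sum_{j:\,a_j\in U}m'_j\,.
\]
The slack is an integer. Since the table is safe for $m$, we have
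\begin{equation}\label{eq:slack}
\sigma(U)\ge\ind{a_t\in U}\,.
\end{equation}
Call $U$ \emph{tight} if $\sigma(U)=0$.

\begin{claim}\label{cl:largest}
There is a tight subspace $U^*$ that contains every tight subspace.
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:largest}]
Let $U$, $U'$ and $W$ be subspaces. The sum $(U\cap W)+(U'\cap W)$ lies in $(U+U')\cap W$, so~\eqref{eq:modular} gives
\[
\dim(U\cap W)+\dim(U'\cap W)\le\dim\big((U+U')\cap W\big)+\dim(U\cap U'\cap W)\,.
\]
For every item $j$ we also have
\[
\ind{a_j\in U}+\ind{a_j\in U'}\le\ind{a_j\in U+U'}+\ind{a_j\in U\cap U'}\,.
\]
Together with~\eqref{eq:modular} and $m'\ge0$, these inequalities yield
\[
\sigma(U+U')+\sigma(U\cap U')\le\sigma(U)+\sigma(U')\,.
\]
Slacks are nonnegative, so the sum of two tight subspaces is tight. The zero subspace has slack at most $0$ by definition, so it is tight. Thus we can take $U^*$ to be a tight subspace of largest dimension.
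\end{proof}

Call a scenario $\omega$ \emph{blocked} if $a_t\in U^*+W_\omega$.

\begin{claim}\label{cl:blocked}
At most $k-1$ scenarios are blocked.
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:blocked}]
Let $b$ be the number of blocked scenarios. By~\eqref{eq:slack} we have $a_t\notin U^*$. Let us pass from $U^*$ to $U^*+\spn{t}$ in the definition of $\sigma$. The term $k\dim U$ grows by $k$. The first sum grows by $b$, due to~\eqref{eq:increment}, and the second sum does not decrease. Using~\eqref{eq:slack} again, we get
\[
1\le\sigma\big(U^*+\spn{t}\big)\le\sigma(U^*)+k-b=k-b\,.\qedhere
\]
\end{proof}

Since $|E|=k$, some $\omega\in E$ is not blocked. In particular $a_t\notin W_\omega$, so $t\notin A_\omega$ and $A_\omega\cup\{t\}$ is independent.

Let us add $t$ to $A_\omega$. By~\eqref{eq:increment}, with the roles of the two subspaces exchanged, the slack of each subspace $U$ drops by $\ind{a_t\in U+W_\omega}$. If $U$ was tight, then $U\subseteq U^*$, and the drop is $0$ because $\omega$ is not blocked. Otherwise the slack of $U$ was at least $1$. So all slacks stay nonnegative, and the new table is safe for $m'$.
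\end{proof}

\begin{lemma}\label{lm:table}
For every situation $h$ at time $t$, the table \textsc{Table}$(h)$ is well defined and has the following properties.
\begin{enumerate}
\item It is safe for the reservations given by $m_j=0$ for $j\le t$ and $m_j=N_j(h)$ for $j>t$.
\item Its sets are subsets of $\{1,\ldots,t\}$, and each item $j\le t$ lies in $A_\omega$ for exactly $N_j(h)$ scenarios $\omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $t$. For $t=0$ we have $k(h)=1$, and the reservations form the indicator vector of the independent set $B(s)$. A subspace $U$ contains at most $\dim U$ vectors of this set, so~\eqref{eq:safe} holds.

Let $t\ge1$. The set $C(h)$ is the disjoint union of the sets $C(h')$ over the parents $h'$ of $h$. Therefore
\begin{equation}\label{eq:additive}
k(h)=\sum_{h'}k(h')\qquad\text{and}\qquad N_j(h)=\sum_{h'}N_j(h')\quad\text{for all }j\,.
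\end{equation}
Summing~\eqref{eq:safe} over the parents shows that, before the loop starts, the table is safe for the reservations $m$ set by the algorithm. By Lemma~\ref{lm:insert}, with $E$ the set of eligible scenarios, every iteration finds a scenario and keeps the table safe. The loop ends with $m_t=0$, which gives the first property.

The loop adds $t$ in exactly $N_t(h)$ different scenarios. For $j<t$, the second property follows from the induction hypothesis and~\eqref{eq:additive}.
\end{proof}

\begin{lemma}\label{lm:gambler}
Algorithm~\ref{alg:coin} always accepts an independent set. It accepts item $j$ with probability $p_j/2$, and only when $r_j=y_j$. If $y_j=z_j$, then it accepts $j$ only when $\kappa=1$. In particular, its expected gain is $\frac12\sum_{j=1}^np_jy_j$.
\end{lemma}

\begin{proof}
Let $h_0,h_1,\ldots,h_n=h^*$ be the situations that occur during the run. The pair $(\kappa,s)$ is a scenario of each of them, and $h_{t-1}$ is the parent of $h_t$ that contains this scenario. By induction on $t$, the set accepted up to time $t$ is the set $A_{(\kappa,s)}$ in \textsc{Table}$(h_t)$. It is independent by Lemma~\ref{lm:table}.

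The pair $(\kappa,s)$ is uniformly distributed over the $2k(h^*)$ scenarios of $h^*$. By Lemma~\ref{lm:table}, item $j$ is accepted in $N_j(h^*)$ of them, that is, with probability $p_j/2$.

Finally, $j$ is accepted only if $(\kappa,s)$ is eligible in $h_j$. If $y_j>z_j$, this means that $s_j=z_j$, and so $r_j=y_j$. If $y_j=z_j$, it means that $\kappa=1$, and $r_j=y_j$ holds trivially.
\end{proof}

\subsection{Putting Everything Together}

\begin{proof}[Proof of Theorem~\ref{thm:coin}]
The statements about Algorithm~\ref{alg:coin} hold on every instance by Lemma~\ref{lm:prophet} and Lemma~\ref{lm:gambler}. The statement about deterministic mechanisms was proved in Section~\ref{sec:bad}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $I$ be a tie-free instance. We may assume that some value is positive. Let $i$ be the first item with $y_i>0$, and let $I'$ be the instance obtained from $I$ by raising $z_i$ to $y_i$. The prophet's expected gain on $I'$ is at least that on $I$.

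Since $y_i>z_i$ in $I$, the bit $\kappa$ in Algorithm~\ref{alg:det} is fair. Once $s_i$ and $r_i$ are replaced by $y_i$, the samples and realizations are distributed as in $I'$ and are independent of $\kappa$. So from item $i$ on, Algorithm~\ref{alg:det} follows a correctly distributed run of Algorithm~\ref{alg:coin} on $I'$. Its accepted set is a subset of the set accepted in that run, and hence is independent.

The two gains are equal. Indeed, the items before $i$ have value $0$, and the items after $i$ have the same realizations in both runs. The two values of item $i$ coincide in $I'$, so by Lemma~\ref{lm:gambler} this item is accepted only if $\kappa=1$. In that case its true realization is $y_i$, as in $I'$.

By Lemma~\ref{lm:prophet} and Lemma~\ref{lm:gambler}, the expected gain is at least half of the prophet's expected gain on $I'$, and therefore at least half of that on $I$.
\end{proof}

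\begin{remark}
Linearity was used only through~\eqref{eq:modular}. This identity also holds for the ranks of flats in any projective plane, with joins in place of sums. Every simple matroid of rank $3$ embeds in a possibly infinite projective plane, by the free extension of Hall~\cite{hall}. Reading ``flat'' for ``subspace'', we obtain Theorems~\ref{thm:main} and~\ref{thm:coin} for all matroids of rank $3$, linear or not.
\end{remark}

\section{General Matroids}\label{sec:general}

In this section we prove Theorem~\ref{thm:general}. As in~\cite{abdi1,abdi2}, the gambler stores a vector of values and keeps her accepted set inside its greedy basis. We arrange this process so that it reuses its random bits. It then never needs more bits than the rank of the items seen so far, and the items that increase this rank can supply them.

For a set $L$ of items and values $c$ on $L$, let $B_L(c)$ be the greedy basis of the restriction of $M$ to $L$. An item belongs to $B_L(c)$ exactly when it is not spanned by the items of $L$ that precede it in the greedy order. This has two standard consequences.
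\begin{itemize}
\item[(G1)] If some items are removed from $L$, then the remaining members of the greedy basis stay in it.
\item[(G2)] If the value of item $t$ is raised, then either the greedy basis does not change, or $t$ enters it and exactly one other item leaves.
\end{itemize}

\subsection{Mechanism}

Let us fix a tie-free instance. Item $t$ is \emph{null} if it is a loop or $y_t=0$. It is a \emph{key} item if it is not null and not spanned by the earlier key items. All other items are \emph{ordinary}. These types are determined by the instance, and the gambler learns the type of an item when it arrives.

For an item $t$ that is not null, let $o_t:=\ind{r_t>s_t}$. These bits are independent and fair. We may assume that some item is not null. The first such item is a key item, and its bit selects one of two modes. If the bit is $1$, the gambler is in the \emph{first mode}: she accepts all key items and nothing else. Otherwise she is in the \emph{second mode}, which we now describe.

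The gambler rejects all items until the first ordinary item $i$ arrives. From then on she maintains a set $L$ of items, values $c$ on $L$, and a queue of spare bits. In addition, every already processed member of $B_L(c)$ holds one bit, its \emph{label}.

She starts with $L=\{i,\ldots,n\}$, $c_i=y_i$ and $c_j=s_j$ for $j>i$. The queue contains the bits $o_t$ of all key items seen so far except the first. If $i\in B_L(c)$, then $i$ gets the label $o_i$ and is accepted exactly when $o_i=1$. Otherwise $i$ is rejected and $o_i$ joins the queue.

Each later item $t$ is processed according to one of four cases. If $t$ is ordinary, we let $B^+$ and $B^-$ be the bases $B_L(c)$ with $c_t$ set to $y_t$ and to $z_t$, respectively. By (G2), the cases are exclusive and exhaustive.

\begin{case}\label{case:drop}
Item $t$ is null or key. Reject $t$ and remove it from $L$. If $t$ is a key item, append $o_t$ to the queue. If a processed item enters $B_L(c)$ as a result of the removal, it takes its label from the queue.
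\end{case}

\begin{case}\label{case:neither}
Item $t$ is ordinary and $t\notin B^+=B^-$. Reject $t$.
\end{case}

\begin{case}\label{case:both}
Item $t$ is ordinary and $t\in B^+=B^-$. Item $t$ takes its label from the queue, and is accepted exactly when this label is $1$.
\end{case}

\begin{case}\label{case:swap}
Item $t$ is ordinary, $t\notin B^-$, and $B^+=(B^-\setminus\{f\})\cup\{t\}$ for some $f\in B^-$. Exactly one of $t$ and $f$ is in the current basis. If this item has a label, detach the label and call it $\beta$. Otherwise take $\beta$ from the queue. Update the pair $(c_t,\beta)$ by
\[
(z_t,0)\mapsto(y_t,1),\quad (y_t,1)\mapsto(z_t,0),\quad (z_t,1)\mapsto(z_t,1),\quad (y_t,0)\mapsto(y_t,0)\,,
\]
and accept $t$ only in the first of these four transitions. The new $\beta$ becomes the label of whichever of $t$ and $f$ is in the new basis. The exception is when that item is $f$ and $f$ has not arrived yet; then $\beta$ joins the queue.
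\end{case}

Each arrival requires a constant number of runs of the greedy algorithm, so the mechanism runs in polynomial time.

\subsection{Expected Gain of Gambler}

In this subsection we condition on the second mode and assume that an ordinary item exists.

\begin{lemma}\label{lm:feasible}
The queue is nonempty whenever a bit is taken from it, and the accepted set is always independent.
\end{lemma}

\begin{proof}
Let $\rho$ be the number of key items that have arrived. The labels and the queue together contain exactly $\rho$ bits. This holds at the start, where $o_i$ makes up for the bit of the first key item. Afterwards each key item adds one bit, and no bit is discarded.

Whenever a bit is taken from the queue, the labelled items together with one more item form an independent set of ordinary items that have arrived. In Case~\ref{case:drop} the extra item is the one entering the basis. In Cases~\ref{case:both} and~\ref{case:swap} it is $t$, and the set lies in $B^+$. All these items are spanned by the $\rho$ key items. So there are at most $\rho-1$ labels, and the queue is nonempty.

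An item gets the label $1$ when it is accepted. By (G1), no processed item leaves the basis in Case~\ref{case:drop}. In Case~\ref{case:swap}, a processed item $f$ with label $1$ stays in the basis and keeps its label. Hence all accepted items remain in $B_L(c)$.
\end{proof}

Let $\tilde c$ be a random vector on all $n$ items with independent coordinates, where $\tilde c_i=y_i$ and $\tilde c_j$ is uniform on $\{y_j,z_j\}$ for $j\ne i$. Note that at a given time the set $L$ is not random, and $c$ determines which items hold labels.

\begin{lemma}\label{lm:uniform}
After each item $t\ge i$ is processed, $c$ is distributed as the restriction of $\tilde c$ to $L$. Moreover, conditioned on $c$, the labels and the bits in the queue are independent and fair.
\end{lemma}

\begin{proof}
For $t=i$, the bits come from items that arrived no later than $i$, while $c$ depends only on the samples of later items. So the statement holds. We proceed by induction, noting that $c_t=s_t$ until item $t$ is processed.

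In Case~\ref{case:drop}, the old bits are independent of $c$ by the induction hypothesis. If $t$ is a key item, then $o_t=\ind{c_t=z_t}$ is a fair bit, independent of the old bits and of the coordinates that remain in $L$. The bits are then rearranged in a way that is determined by the old vector $c$. We have to check that this rearrangement does not treat $o_t$ according to its own value. The arrived ordinary items are spanned by the key items that precede $t$, so the count in Lemma~\ref{lm:feasible} shows that the queue was nonempty even before $o_t$ was appended. Hence $o_t$ stays last in the queue, and only old bits are moved. Conditioned on the old $c$, they remain independent and fair, and the statement follows.

In Case~\ref{case:neither} nothing changes. In Case~\ref{case:both} one bit is moved, and $c$ does not change.

Whether Case~\ref{case:swap} occurs depends only on the coordinates of $c$ other than $c_t$. Let us condition on them. Then $(c_t,\beta)$ is uniform on its four values, and is independent of the other $\rho-1$ bits. For both values of $c_t$, these other bits occupy the same positions: the labels of the processed members of $B^+\cap B^-$, and the rest of the queue. The update permutes the four values of $(c_t,\beta)$, so it preserves the joint distribution.
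\end{proof}

\begin{lemma}\label{lm:ordinary}
The expected gain from an ordinary item $t$ is at least
\[
\tfrac12\,\mathbb{E}\big[\tilde c_t\cdot\ind{t\in B(\tilde c)}\big]\,.
\]
\end{lemma}

\begin{proof}
Let $L$ and $c$ be as they are when $t$ is about to be processed. We show that the expected gain from $t$ equals
\begin{equation}\label{eq:half}
\tfrac12\,\mathbb{E}\big[c_t\cdot\ind{t\in B_L(c)}\big]\,.
\end{equation}
For $t=i$ this holds because $o_i$ is fair and independent of $c$, and $r_i=y_i=c_i$ when $o_i=1$.

For $t>i$, let us condition on all coordinates of $c$ except $c_t$ and use Lemma~\ref{lm:uniform}. In Case~\ref{case:neither} the gain is $0$. In Case~\ref{case:both} the item is accepted with probability $1/2$ independently of its realization, which gives $(y_t+z_t)/4$. In Case~\ref{case:swap} it is accepted with probability $1/4$, and then $s_t=z_t$ and $r_t=y_t$, which gives $y_t/4$. In each case this is half of the conditional expectation of $c_t\cdot\ind{t\in B_L(c)}$.

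The lemma now follows from~\eqref{eq:half}, Lemma~\ref{lm:uniform} and (G1).
\end{proof}

\subsection{Putting Everything Together}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
The key items form an independent set, so by Lemma~\ref{lm:feasible} both modes are feasible. Let $\tilde c$ be as above; if there is no ordinary item, let every $\tilde c_j$ be uniform on $\{y_j,z_j\}$. Define
\[
g_t:=\mathbb{E}\big[\tilde c_t\cdot\ind{t\in B(\tilde c)}\big]\,.
\]
The vector $\tilde c$ is distributed as $r$ with at most one coordinate raised. Hence $\sum_t g_t$ is at least the prophet's expected gain. Null items have $g_t=0$.

Conditioned on the first mode, each key item $t$ yields at least $(y_t+z_t)/2\ge g_t$ in expectation. Conditioned on the second mode, each ordinary item $t$ yields at least $g_t/2$, by Lemma~\ref{lm:ordinary}. Each mode has probability $1/2$, so the gambler's expected gain is at least
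\[
\frac12\sum_{t\text{ key}}g_t+\frac14\sum_{t\text{ ordinary}}g_t\;\ge\;\frac14\sum_{t=1}^n g_t\,.\qedhere
\]
\end{proof}

\end{document}
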